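# Learning Simple Causal Structures When Influences Cancel

Claude

*Autonomous unpublished manuscript*

## Abstract

Geiger, Paz and Pearl showed that a simple causal schema can be recovered in polynomial time, provided that every two variables joined by a trek are dependent. We show that dependence is needed only along directed paths of one or two links. Under this condition a quadratic number of independence tests produces a 2-CNF formula whose solutions are exactly the possible schemas. Dropping either of the two lengths makes the problem NP-hard. For Gaussian distributions the condition holds automatically, so simple Gaussian networks can be recognized and recovered in polynomial time with no faithfulness assumption and no bound on degrees. The same task is NP-hard for triangle-free networks. Simple Gaussian networks can also be learned efficiently from samples, and the dependence on the accuracy is optimal for polynomial-time algorithms unless NP = RP.

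## 1 Introduction

Causal discovery reads the absence of a dependence as evidence for the absence of a connection. This reading fails when two connections offset each other, and most discovery procedures assume that they never do. The assumption is demanding in practice, because a finite sample cannot tell a near cancellation from an exact one, and near cancellations are common [18]. It is therefore useful to know which cancellations obstruct discovery and which can be tolerated.

We study this question for *simple* directed acyclic graphs (dags), those with at most one directed path between any two nodes. They include all polytrees and all two-layer networks of diseases and findings. Geiger, Paz and Pearl [9] gave a polynomial algorithm that decides whether a strictly positive distribution is *well-represented* by a simple dag, and finds the dag if so. Well-representation requires two variables to be dependent whenever one is an ancestor of the other or they have a common ancestor.

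Consider three independent standard normal disease scores and two findings,

$$f_1=\tfrac12(d_1+d_2+d_3)+\text{noise},\qquad f_2=\tfrac12(d_1-d_2)+\text{noise}.$$

The contributions of $d_1$ and $d_2$ to the covariance of the findings cancel. The algorithm of [9] then tries to direct four links both ways. Yet, as we shall see, the generating dag is the only simple network of this distribution.

This paper establishes the following.

1. Polynomial recovery is possible if each variable is dependent on each of its parents and grandparents. All other treks may cancel (Theorem 3). Neither requirement can be dropped unless P = NP (Theorem 7).
2. For Gaussian distributions no requirement remains, and all simple representations can be described explicitly (Theorems 8 and 9). The extension to triangle-free dags is NP-hard (Theorem 10).
3. A simple Gaussian network within divergence $\varepsilon$ of the true one can be found in polynomial time from a sample of size proportional to $\varepsilon^{-2}$. The exponent cannot be lowered unless NP = RP (Theorems 11 and 12).

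Later work on simple dags reduced the order of the independence tests, but assumed a faithful (dag-isomorph) distribution [5]. The general algorithm of [7] uses polynomially many tests on simple dags, and its guarantee also assumes faithfulness. Weaker assumptions have been developed for general dags [11, 12, 15, 16, 17, 21]. Those procedures search over conditioning sets or orderings, or call a general satisfiability solver, and have no polynomial bound when degrees are unbounded. Sample guarantees are known for trees, and for polytrees with a known skeleton or a strong faithfulness condition [4, 20]. NP-hardness in the presence of an independence oracle was proved in [3] for the different problem of finding a network with few parameters.

We take the construction of the skeleton from [9], along with the idea of propagating arrows. The new part is the orientation. Once treks may cancel, an independent pair with a common neighbor no longer identifies a head-to-head connection. We use instead the fact that a single arrow determines everything downstream of it.

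Section 2 fixes terminology, Section 3 presents the algorithm, and Section 4 treats Gaussian distributions. The longer proofs are in the appendix.

## 2 Probabilistic Dependence: Background and Definitions

Throughout, $P$ is a distribution over a set $U$ of $n$ variables. It is either strictly positive on a finite sample space or a nonsingular Gaussian. We write $I(X,Z,Y)$ when $X$ and $Y$ are independent given $Z$. Variables $a,b$ are called *dependent* if $I(a,\emptyset,b)$ fails. KL denotes Kullback–Leibler divergence.

**Definition** A dag $D$ with parent sets $\pi(v)$ *represents* $P$ if $P=\prod_v P(v\mid\pi(v))$ and this fails whenever a link is deleted. A *source* is a node without parents, and a *sink* is a node without children. The *family* of $v$ is $\{v\}\cup\pi(v)$. A set is *ancestral* if it contains the parents of its members.

**Definition** A dag representing $P$ is *transparent* if

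- (T1) $a$ and $b$ are dependent for every link $a\to b$, and
- (T2) $a$ and $c$ are dependent for every path $a\to b\to c$.

A *trek* is a trail without head-to-head connections. Directed paths are treks, so a dag that represents $P$ well is transparent.

When $P$ is Gaussian we take its mean to be zero and write $\Sigma$ for its covariance. A representing dag carries equations $x_v=\sum_u B_{uv}x_u+e_v$, where $B_{uv}\ne0$ exactly for the links $u\to v$ and the noises are independent with variances $\omega_v>0$. With $\Omega=\operatorname{diag}(\omega_v)$, the precision matrix is

$$K=\Sigma^{-1}=(\mathbf I-B)\,\Omega^{-1}(\mathbf I-B)^{\top}. \tag{1}$$

**Lemma 1** [9, 14] *Let $D$ represent $P$.*

*(i) If the skeleton of $D$ has no triangle, then $I(a,U\setminus\{a,b\},b)$ fails for every link $a\to b$.*

*(ii) If $a,b$ are non-adjacent and have no common child, then $I(a,U\setminus\{a,b\},b)$ holds.*

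*(iii) If $D$ is simple, the parents of each node are mutually independent.*

Part (i) is Theorem 2 of [9], in the form proved in its appendix. For Gaussians it follows from (1), which gives $K_{ab}=-B_{ab}/\omega_b$. Parts (ii) and (iii) are instances of d-separation. Note that the skeleton of a simple dag has no triangle.

Knowing the skeleton does not by itself make orientation easy.

**Theorem 2** ([6, Theorem 5.4]; see also [10]) *It is NP-hard to decide whether an undirected graph can be oriented as a simple dag.*

## 3 The Main Result

The algorithm assigns a Boolean variable to each edge. The arrows $u\to v$ and $v\to u$ are its two literals.

**The Recovery Algorithm**

**Input:** Independence tests on $P$.

**Output:** A transparent simple dag representing $P$, or FAIL.

1. Form the graph $H$ in which $a-b$ is an edge when both $I(a,\emptyset,b)$ and $I(a,U\setminus\{a,b\},b)$ fail. Let $N(v)$ be the set of neighbors of $v$.

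2. For $u\in N(v)$ let
$$F(u,v)=\{u\}\cup\{w\in N(v)\setminus\{u\}: I(u,\emptyset,w)\}.$$
Call such a set $F$ a *candidate* of $v$ if $F(w,v)=F$ for all $w\in F$ and the members of $F$ are mutually independent. Distinct candidates of $v$ are thus disjoint.

3. *Explore* each arrow $u\to v$ separately. Generate this arrow and mark $u$ and $v$. For each generated arrow $x\to y$, take the candidate $F$ of $y$ that contains $x$, and for every $z\in N(y)\setminus F$ generate $y\to z$ and mark $z$. Abort if there is no such candidate or if a node is marked twice. If the exploration does not abort, call $u\to v$ *viable*, and let $C(u,v)$ be the set of marked nodes other than $u$.

4. Form the conjunction $\Phi$ of the following clauses.

   (a) Forbid every arrow that is not viable.

   (b) If $u$ lies in a candidate $F$ of $v$, then $u\to v$ implies $w\to v$ for each $w\in F$, and implies $v\to w$ for each $w\in N(v)\setminus F$.

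   (c) Two distinct viable arrows $u\to v$ and $u\to w$ cannot both hold if $C(u,v)\cap C(u,w)\neq\emptyset$.

   (d) Forbid a viable arrow $u\to v$ if $I\big(v,\,F,\,U\setminus(F\cup C(u,v))\big)$ fails, where $F=F(u,v)$.

5. If $\Phi$ is unsatisfiable, FAIL. Otherwise orient $H$ by any solution.

6. Output this orientation if its sources are mutually independent. Otherwise FAIL.

Every clause has at most two literals, so step 5 takes time linear in the size of $\Phi$ [1].

**Theorem 3** *The algorithm uses at most $3n^2$ independence tests and $O(n^4)$ further steps. It succeeds if and only if $P$ is represented by a transparent simple dag. In that case the solutions of $\Phi$ are exactly the transparent simple dags that represent $P$.*

The number of tests is optimal up to a constant, since $2^{\lfloor n^2/4\rfloor}$ bipartite skeletons must be told apart. The theorem rests on two lemmas. The first is purely combinatorial.

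**Lemma 4** *Let $H$ be any graph, with any pairwise disjoint sets of neighbors as the candidates of each node. An orientation satisfies (a), (b) and (c) if and only if it is a simple dag whose nonempty parent sets are candidates. For each link $u\to v$ of such a dag, $C(u,v)$ consists of $v$ and its descendants.*

Clauses (d) therefore impose the Markov condition at every node that has a parent. What remains is mutual independence of the sources, which is not a condition on pairs of arrows. The second lemma explains why it suffices to test it on one solution.

**Lemma 5** *If some simple dag with skeleton $H$ represents $P$, then every solution of $\Phi$ has mutually independent sources.*

Cancellations can leave the orientation ambiguous, but only in one way.

**Theorem 6** *Let $D$ and $D'$ be transparent simple dags representing $P$. Then $D'$ is obtained from $D$ by reversing all links inside a set that is ancestral in both.*

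**Proof:** Both dags solve $\Phi$. Let $A$ be the set of endpoints of the edges on which they disagree. A node $v\in A$ has different parent sets in the two dags. Each is empty or a candidate, so they are disjoint. Hence every link into $v$ in either dag is reversed in the other, and its tail lies in $A$. □

The result of [9] is a special case. Suppose that in both dags nodes with a common parent are dependent. Two parents of a node of $A$ in one dag would be independent, and would have a common parent in the other. So the nodes of $A$ have at most one parent in each dag. The two dags then have the same head-to-head connections and are Markov equivalent. To decide well-representability, one adds clauses to $\Phi$ that forbid any arrow, or any pair of arrows with a common tail, whose explorations produce a trek with independent ends.

Both halves of transparency are needed for efficient recovery.

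**Theorem 7** *Deciding whether $P$ is represented by a simple dag is NP-hard if the dag is required to satisfy only (T1), only (T2), or neither. This holds for strictly positive distributions given by descriptions from which every independence test can be answered in polynomial time.*

## 4 Gaussian Bayesian Networks

Let a simple dag represent a Gaussian $P$, scaled to unit variances. The parents of a node are independent. On a path $u\to v\to w$, the other parents of $w$ are also independent of $u$, since their ancestors are disjoint from those of $v$. Taking covariances and using (1), we get for links $u\to v$ and paths $u\to v\to w$

$$\Sigma_{uv}=B_{uv},\qquad \Sigma_{uw}=B_{uv}B_{vw},\qquad \omega_v=1-\sum_u B_{uv}^2,\qquad K_{uv}=-\frac{\Sigma_{uv}}{\omega_v}. \tag{2}$$

The first two identities show that the dag is transparent. Gaussian independence tests reduce to linear algebra, so Theorem 3 gives the following.

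**Theorem 8** *Given any rational positive definite matrix $\Sigma$, one can decide in polynomial time whether its Gaussian distribution is represented by a simple dag. If it is, all such dags have the same skeleton, and they are exactly the solutions of $\Phi$.*

The reversible sets of Theorem 6 can now be identified.

**Theorem 9** *Let the simple dag $D$, with coefficient matrix $B$, represent a Gaussian $P$ with unit variances. A simple dag represents $P$ if and only if it is obtained from $D$ by reversing all links inside an ancestral set $A$ for which the submatrix $M=B_{A,A}$ has pairwise orthogonal rows and pairwise orthogonal columns.*

Return to the example of the introduction. If $A$ contains $f_1$, the rows of $d_1$ and $d_3$ are not orthogonal. If it contains $f_2$ but not $f_1$, the rows of $d_1$ and $d_2$ are not. So the network is unique. If $d_3$ is omitted and both noise variances are $1/2$, all four links can be reversed together, and the distribution does not determine which layer is the cause.

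Lemma 1(i) holds for all triangle-free dags, which might suggest that Theorem 8 does too. It does not, unless P = NP.

**Theorem 10** *Given a rational positive definite $\Sigma$, it is NP-hard to decide whether its Gaussian distribution is represented by a dag whose skeleton has no triangle. This holds even if the condition number of $\Sigma$ is at most $9$ and the only possible skeleton is supplied.*

We turn to sampling error, whose analysis was left open in [9]. The next theorem assumes only that noise accounts for a fraction at least $\lambda$ of each variance. Links may be arbitrarily weak, and treks may cancel exactly or approximately.

**Theorem 11** *Let a Gaussian $P$ be represented by a simple dag with $\omega_v\ge\lambda$ for all $v$, after scaling to unit variances. Put $L=n/\lambda$. Given $\lambda$, numbers $\varepsilon,\delta\in(0,1)$, and*

$$O\big(L^{8}(n+\log(1/\delta))/\varepsilon^{2}\big)$$

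*independent samples, a polynomial-time algorithm outputs, with probability at least $1-\delta$, a simple Gaussian network $Q$ with $\mathrm{KL}(P\|Q)\le\varepsilon$. Its skeleton is contained in the true skeleton and includes every link whose squared correlation exceeds $\varepsilon/L^3$.*

For Gaussian trees a sample size proportional to $1/\varepsilon$ suffices [20]. For simple dags that rate cannot be achieved efficiently.

**Theorem 12** *Fix $\lambda=1/2$ and constants $k,c>0$. Unless NP = RP, no algorithm running in time polynomial in $n$ and $1/\varepsilon$ can, for every $P$ as in Theorem 11, use at most $n^k/\varepsilon^{2-c}$ samples and output with probability at least $2/3$ a zero-mean simple Gaussian network $Q$ with $\mathrm{KL}(P\|Q)\le\varepsilon$.*

## 5 Summary and Discussion

Efficient recovery of a simple schema needs dependence only between a variable and its parents and grandparents. Gaussian networks always supply this. Their cancellations leave the skeleton identifiable and obscure directions only in the orthogonal configurations of Theorem 9.

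Like [9], we assume that all variables are observed and that the distribution is nondegenerate. The powers of $n$ and $1/\lambda$ in Theorem 11 have not been optimized. Theorems 8 and 10 also leave intermediate classes unresolved. The hard instances contain parallel directed paths of length two, and we do not know whether excluding these, together with triangles, restores tractability.

## References

[1] Aspvall, B.; Plass, M. F.; and Tarjan, R. E. 1979. A linear-time algorithm for testing the truth of certain quantified Boolean formulas. *Information Processing Letters*, 8:121–123.

[2] Birch, M. W. 1963. Maximum likelihood in three-way contingency tables. *Journal of the Royal Statistical Society B*, 25:220–233.

[3] Chickering, D. M.; Heckerman, D.; and Meek, C. 2004. Large-sample learning of Bayesian networks is NP-hard. *JMLR*, 5:1287–1330.

[4] Choo, D.; Yang, J. Q.; Bhattacharyya, A.; and Canonne, C. L. 2023. Learning bounded-degree polytrees with known skeleton. arXiv:2310.06333.

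[5] de Campos, L. M.; and Huete, J. F. 1997. On the use of independence relationships for learning simplified belief networks. *International Journal of Intelligent Systems*, 12.

[6] Dohnalová, B.; Kalvoda, J.; Kucheriya, G.; and Spirkl, S. 2024. Orientations of graphs with at most one directed path between every pair of vertices. arXiv:2407.18346.

[7] Franquesa Monés, M.; Zhang, J.; and Uhler, C. 2026. On the number of conditional independence tests in constraint-based causal discovery. arXiv:2603.21844.

[8] Garey, M. R.; and Johnson, D. S. 1979. *Computers and Intractability*. Freeman.

[9] Geiger, D.; Paz, A.; and Pearl, J. 1991. Learning simple causal structures. UCLA Technical Report CSD-910022 (R-152).

[10] Hartmann, T. A.; and Muluk, K. 2023. Make a graph singly connected by edge orientations. arXiv:2306.02065.

[11] Jahn, E.; Chandrasekaran, V.; Eberhardt, F.; and Schulman, L. 2026. Causal discovery with false positive error control. arXiv:2611.25376.

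[12] Marx, A.; Gretton, A.; and Mooij, J. M. 2021. A weaker faithfulness assumption based on triple interactions. In *UAI*.

[13] Opatrny, J. 1979. Total ordering problem. *SIAM Journal on Computing*, 8:111–114.

[14] Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

[15] Ramsey, J.; Spirtes, P.; and Zhang, J. 2006. Adjacency-faithfulness and conservative causal inference. In *UAI*.

[16] Raskutti, G.; and Uhler, C. 2018. Learning directed acyclic graph models based on sparsest permutations. *Stat*, 7:e183.

[17] Spirtes, P.; and Zhang, J. 2014. A uniformly consistent estimator of causal effects under the k-triangle-faithfulness assumption. *Statistical Science*, 29:662–678.

[18] Uhler, C.; Raskutti, G.; Bühlmann, P.; and Yu, B. 2013. Geometry of the faithfulness assumption in causal inference. *Annals of Statistics*, 41:436–463.

[19] Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

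[20] Wang, Y.; Gao, M.; Tai, W. M.; Aragam, B.; and Bhattacharyya, A. 2024. Optimal estimation of Gaussian (poly)trees. arXiv:2402.06380.

[21] Zhalama; Zhang, J.; Eberhardt, F.; and Mayer, W. 2017. SAT-based causal discovery under weaker assumptions. In *UAI*.

## Appendix: Proofs

**Proof of Lemma 4:** Call an orientation *local* if all its nonempty parent sets are candidates. Clauses (a) and (b) imply locality. Locality implies (b), because candidates are disjoint. So it suffices to consider a local orientation.

For a link $x\to y$, the candidate containing $x$ is $\pi(y)$. The arrows generated from it are therefore exactly the links leaving $y$. Thus the exploration of a link $u\to v$ lists the directed walks that begin with that link and marks their ends. It aborts exactly when one of these walks returns to $u$ or two of them have the same end. Otherwise $C(u,v)$ is the set of their ends.

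Hence (a) excludes directed cycles, and pairs of walks with the same first link and the same end. Given (a), clauses (c) exclude exactly the pairs with the same start, different first links and the same end. Together these say that the orientation is a simple dag. □

**Proof of Lemma 5:** Let $D$ be the representing dag, with parent sets $\pi(v)$. Let $D'$ be a solution of $\Phi$, with parent sets $\pi'(v)$ and set of sources $S$. Order $D'$ topologically with $S$ first. By Lemma 4 and clauses (d),

$$P=P(S)\prod_{v\notin S}P(v\mid\pi'(v)). \tag{3}$$

Let $Q(S)=\prod_{s\in S}P(s)$ and $g=\log\big(P(S)/Q(S)\big)$. Comparing (3) with the factorization along $D$ gives

$$g=\sum_{v}\log P(v\mid\pi(v))-\sum_{v\notin S}\log P(v\mid\pi'(v))-\sum_{s\in S}\log P(s).$$

Fix arbitrary values for the variables outside $S$. Each term becomes a function of a subset $T\subseteq S$. No two members of $S$ are adjacent in $H$. So $T$ either has at most one element, or lies in a parent set of $D$, or lies in a parent set of $D'$. In each case the members of $T$ are mutually independent under $P$, by Lemma 1(iii) or by step 2.

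Consequently each term has the same expectation under $P(S)$ as under $Q(S)$. In the Gaussian case the terms are quadratic polynomials, so these expectations exist. Therefore

$$\mathrm{KL}\big(P(S)\|Q(S)\big)=E_Pg=E_Qg=-\mathrm{KL}\big(Q(S)\|P(S)\big).$$

Both divergences are nonnegative, so $P(S)=Q(S)$. This last step is the classical uniqueness principle for log-linear models [2]. □

**Proof of Theorem 3:** Let $D$ be a transparent simple dag representing $P$. By Lemma 1 and (T1), its skeleton is $H$. For a link $u\to v$, the other parents of $v$ are independent of $u$, and the children of $v$ are dependent on $u$ by (T2). So $F(u,v)=\pi(v)$, and this set is a candidate by Lemma 1(iii). By Lemma 4, $D$ satisfies (a), (b) and (c). It satisfies (d) because each variable is independent of its other non-descendants given its parents. Thus $D$ solves $\Phi$, and by Lemma 5 every solution passes step 6.

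Conversely, let a solution $D'$ pass step 6. It is simple by Lemma 4. Equation (3) was derived from $\Phi$ alone, and it shows that $P$ factors along $D'$. Condition (T1) holds by step 1. On a path $u\to v\to w$ we have $w\notin\pi'(v)=F(u,v)$, which is (T2). If a link $u\to v$ were deleted, no trek would join $u$ and $v$. A factorization along the smaller dag would then make them independent, contrary to (T1). So $D'$ represents $P$ and is transparent.

Steps 1, 2 and 4 each use at most $n(n-1)$ tests. For step 2, note that the sets tested at a node are disjoint, and that mutual independence of $k$ variables takes $k-1$ tests. Step 6 uses fewer than $n$ tests. Each of the $O(n^2)$ explorations generates at most $n$ arrows, and each of the $O(n^3)$ clauses and set comparisons costs $O(n)$ steps. □

**Proof of Theorem 7:** Let $\mathcal E$ be a collection of subsets covering $U$, all of size two or all of size three. For each $e\in\mathcal E$ independently, draw signs $(x_{e,v})_{v\in e}$ with probability proportional to $1+\chi_e/2$, where $\chi_e=\prod_{v\in e}x_{e,v}$. Let the variable $v$ be the tuple $(x_{e,v})_{e\ni v}$.

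This distribution is strictly positive. Every proper subset of the signs of $e$ is uniform, and conditional mutual information adds over the independent components. Hence $I(X,Z,Y)$ fails exactly when some $e\subseteq X\cup Y\cup Z$ meets both $X$ and $Y$.

*Only (T1), or neither.* Let $\mathcal E$ be the edge set of a graph $G$ without isolated nodes. Then $P$ factors along every acyclic orientation of $G$. By Lemma 1, any simple dag representing $P$ has skeleton $G$, and so satisfies (T1). Such a dag therefore exists if and only if $G$ has a simple orientation. Theorem 2 applies.

*Only (T2).* Let $\mathcal E$ consist of triples. It is NP-hard to decide whether some set meets every triple exactly once (one-in-three satisfiability without negations [8, LO4]). The variables are pairwise independent, so (T2) says that there is no directed path of two links.

If such a set exists, draw links into the chosen member of each triple from the other two. Then $P$ factors along this dag, which has no path of two links and is therefore simple. Deleting any redundant links gives the required representation.

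Conversely, let a simple dag with no path of two links represent $P$. The function $\log P$ is a constant plus a nonzero multiple of $\sum_e\chi_e$. It is also a sum of functions of families. Under the uniform measure, $\chi_e$ is orthogonal to every function that omits a variable of $e$. So each triple lies in a family. It cannot lie in a parent set, by Lemma 1(iii). Hence one member is a child of the other two, and those two are sources. The non-sources thus meet every triple exactly once. □

**Proof of Theorem 9:** Let a simple $D'$ represent $P$, and take $A$ from Theorem 6. By (2), the marginal on $A$ has coefficient matrix $M$ in $D$ and $M^\top$ in $D'$. Write $\Omega,\Omega'$ for the two noise matrices on $A$. By (1),

$$(\mathbf I-M)\Omega^{-1}(\mathbf I-M^\top)=(\mathbf I-M^\top)\Omega'^{-1}(\mathbf I-M). \tag{4}$$

In a simple dag, the adjacent pairs, the pairs with a common child and the pairs with a common parent form three disjoint classes. Comparing entries of (4) on these classes shows, respectively, that $M\Omega^{-1}=\Omega'^{-1}M$, that $M\Omega^{-1}M^\top$ is diagonal, and that $M^\top\Omega'^{-1}M$ is diagonal. The last two matrices equal $\Omega'^{-1}MM^\top$ and $M^\top M\Omega^{-1}$. So $MM^\top$ and $M^\top M$ are diagonal.

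Conversely, suppose they are diagonal. By (2), $\Omega=\mathbf I-M^\top M$. Define $\Omega'=\mathbf I-MM^\top$. It is diagonal, and positive definite because it has the eigenvalues of $\Omega$. From $\Omega'M=M\Omega$ we get $M\Omega^{-1}=\Omega'^{-1}M$ and

$$\Omega^{-1}+M\Omega^{-1}M^\top=\Omega^{-1}+\Omega'^{-1}-\mathbf I=\Omega'^{-1}+M^\top\Omega'^{-1}M.$$

These identities give (4). So the marginal on $A$ is represented by the reversed links, and the nodes outside $A$ keep their equations. □

**Proof of Theorem 10:** We reduce from Betweenness, which is NP-complete [13]. An instance is a list of triples $(a,b,c)$ of distinct elements. The question is whether some linear order places $b$ between $a$ and $c$ in every triple.

*Construction.* We build a graph $\Gamma$ from edge-disjoint paths, called wires. Each triple contributes a *main* wire

$$\ell,\ a,\ s_1,\ s_2,\ b,\ s_3,\ s_4,\ c,\ r,$$

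whose vertices other than $a,b,c$ are new. Its edges have weight $1/2$. The interior vertices of main wires are called *junctions*. To each junction $j$ add two *auxiliary* wires $\ell,j,r$ with new ends, where $\ell j$ has weight $1/2$ and $jr$ has weight $1/4$. The ends of all wires are leaves, and $\Gamma$ has no cycle of length less than six.

For each wire $w$ independently, take a Gaussian vector $(Y_{w,j})_{j\in w}$ with tridiagonal precision matrix. The diagonal is $5/4$ at junctions and $1$ at leaves, and the entry at an edge is minus its weight. By Gershgorin's theorem the eigenvalues lie in $[1/4,9/4]$.

At a junction $j$ lying on $k\ge3$ wires, the observed variables $U_j$ are the coordinates of $O_j\,(Y_{w,j})_w$, where $O_j=\mathbf I-\frac2k\mathbf 1\mathbf 1^\top$. This matrix is rational and orthogonal and has no zero entry. At a leaf take $O_j=(1)$. Let $q_{w,j}$ be the column of $O_j$ belonging to $w$.

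The observed precision matrix has a scalar block on each $U_j$. For an edge $ij$ of $w$, its block on $U_i\times U_j$ is a nonzero multiple of $q_{w,i}q_{w,j}^\top$. All other blocks vanish. Its graph $G$ of nonzero off-diagonal entries therefore joins all of $U_i$ to all of $U_j$ for each edge $ij$, and has no triangle.

Any triangle-free representation has skeleton $G$. Indeed, its skeleton lies in $G$ by Lemma 1(i). The ends of a missing edge of $G$ would have a common child by Lemma 1(ii), giving a triangle in $G$.

*Legal removals.* Consider removing the vertices of $\Gamma$ one at a time. Call a junction *ready* if exactly one of its neighbors on each of its wires has been removed, and on auxiliary wires this neighbor is $\ell$. Removing a leaf or a ready junction is *legal*.

A complete legal sequence exists if and only if the Betweenness instance is solvable. In such a sequence each junction lies between its two neighbors on each wire, so every main wire is monotone. Conversely, the new vertices can be inserted into a solution so that every wire is monotone, with $\ell$ first on auxiliary wires.

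After legal removals, the marginal precision matrix in the $Y$ coordinates is the original submatrix with one change. The diagonal entry $d_{w,j}$ is reduced by the squared weights of the edges of $w$ that join $j$ to removed vertices. This follows by induction on taking Schur complements. A legally removed vertex either has no remaining neighbor, or has the identity as its block and at most one remaining neighbor per wire.

At a remaining junction, $d_{w,j}$ thus lies in $\{5/4,\,1,\,3/4\}$ for main wires and in $\{5/4,\,1,\,19/16,\,15/16\}$ for auxiliary wires. Consequently:

(∗) If the numbers $d_{w,j}$ at $j$ are all equal, then either $j$ is ready or none of its neighbors has been removed.

*From a legal sequence to a network.* When $j$ is removed, its block is scalar. Given the other remaining variables, the members of $U_j$ are therefore independent and depend only on their neighbors in $G$. So $P$ factors along an acyclic orientation of $G$, and has a triangle-free representation.

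*From a network to a legal sequence.* Let $D$ be a triangle-free representation. We remove vertices legally while keeping the set of remaining variables ancestral in $D$. Let $D_0$ be the dag induced on the remaining variables and $K'$ their marginal precision matrix. Equation (1) applies to $D_0$ and $K'$. Choose a sink $x\in U_j$ of $D_0$. If $j$ is a leaf, remove it.

Suppose $j$ is a junction. By (1), $K'_{xx'}=0$ for all other $x'\in U_j$. So the coordinate vector of $x$ is an eigenvector of the block $O_j\operatorname{diag}(d_{w,j})O_j^\top$. Since $O_j$ has no zero entry, all $d_{w,j}$ equal one number $\mu$. By (∗), $j$ has a remaining neighbor on each of its wires.

Fix a topological order of $D_0$. Let $y$ be the last variable located at a remaining neighbor of $j$, and let $w$ be the wire joining that neighbor to $j$. Let $T$ be the set of members of $U_j$ that come after $y$. It contains $x$. Each $s\in T$ comes after all its neighbors, so it is a sink and $\omega_s=1/K'_{ss}=1/\mu$.

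Take a variable $z$ at any other remaining neighbor of $j$, joined to $j$ along a wire $w'$. Since $\Gamma$ has no short cycles, $y$ and $z$ are non-adjacent, and their common children in $D_0$ are exactly the members of $T$. By (1),

$$0=K'_{yz}=\mu^{-1}\sum_{s\in T}K'_{ys}K'_{zs},\qquad\text{and so}\qquad\sum_{s\in T}q_{w,j}(s)\,q_{w',j}(s)=0 .$$

This is impossible for $w'=w$. Hence one neighbor of $j$ on $w$ has been removed, and $j$ is ready by (∗).

The equation holds for every $w'\ne w$. So the vector obtained from $q_{w,j}$ by zeroing the coordinates outside $T$ is orthogonal to all other columns of $O_j$, and is a nonzero multiple of $q_{w,j}$. This forces $T=U_j$. All members of $U_j$ are therefore sinks, and removing $j$ leaves an ancestral set. The induction yields a complete legal sequence. □

**Proof of Theorem 11:** The procedure below is equivariant under rescaling, so we analyze it with unit true variances. Let $D$ be the true dag and $H$ its skeleton. Put $\eta=c_0\varepsilon/L^3$, where $c_0\le1/32$ is a small absolute constant.

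*Estimates.* Let $\xi\le1/2$. With $O((n+\log(1/\delta))/\xi^2)$ samples, the empirical covariance satisfies $(1-\xi)\Sigma\preceq\hat\Sigma\preceq(1+\xi)\Sigma$ with probability at least $1-\delta$ [19, Theorem 4.6.1]. By (1), $K_{vv}\le L$. So the entries of $\hat\Sigma$ and $\hat\Sigma^{-1}$ have errors at most $\xi$ and $2\xi L$.

Take $\xi$ to be a small constant multiple of $\eta/L$, which gives the stated sample size. Then the empirical correlation matrix $R$ and its inverse $J$ are entrywise within $\eta$ of $\Sigma$ and $K$, and $|\hat\Sigma_{vv}-1|\le\eta$. We assume this from now on.

*Procedure.* Let $\hat H$ consist of the pairs with $|R_{uv}|\ge3\sqrt\eta$ and $|J_{uv}|>\eta$. Define $F(u,v)$ on $\hat H$ as in step 2, with $|R_{uw}|\le\eta$ in place of independence. Call such a set $F$ a candidate of $v$ if $F(w,v)=F$ for all $w\in F$, and the number $t=1-\sum_{u\in F}R_{uv}^2$ satisfies

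$$t\ge\lambda/2,\qquad |R_{uv}+tJ_{uv}|\le18L\eta\quad\text{for all }u\in F. \tag{5}$$

Find any solution $D'$ of clauses (a), (b) and (c). By Lemma 4 it is a simple dag whose nonempty parent sets are candidates. Let $t_v$ be the number $t$ of the parent set of $v$, with $t_v=1$ at sources. Output the network $Q$ on $D'$ that has coefficients $R_{uv}$ and noise variances $t_v$ in the coordinates $z_v=x_v/\hat\Sigma_{vv}^{1/2}$.

*A solution exists.* A pair outside $H$ has $\Sigma_{uv}=0$ or $K_{uv}=0$, so $\hat H\subseteq H$. A retained edge has $|\Sigma_{uv}|\ge2\sqrt\eta$. An omitted edge has $\Sigma_{uv}^2\le16\eta$, where we use $|\Sigma_{uv}|\le|K_{uv}|$ if it fails the second threshold. This proves the claims about the skeleton.

Let $\hat D$ be the restriction of $D$ to $\hat H$. By (2), the ends of a directed path of two links in $\hat D$ have $|R_{uw}|\ge3\eta$. Two parents of a node have $|R_{uw}|\le\eta$. So for each link $u\to v$ of $\hat D$, the set $F(u,v)$ is the parent set of $v$ in $\hat D$. Its number $t$ satisfies $|t-\omega_v|\le16n\eta\le\lambda/2$, and

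$$|R_{uv}+tJ_{uv}|\le2\eta+|K_{uv}|\,|t-\omega_v|\le18L\eta .$$

Thus (5) holds, and $\hat D$ is a solution by Lemma 4.

*Every solution is accurate.* Let $m_v=E_P\big(z_v-\sum_{u\in\pi'(v)}R_{uv}z_u\big)^2$, where $\pi'(v)$ is the parent set in $D'$. Since $\det\Sigma=\prod_v\omega_v$,

$$2\,\mathrm{KL}(P\|Q)=\sum_v\Big(\frac{m_v}{t_v}-1+\log\hat\Sigma_{vv}\Big)+\sum_v(\log t_v-\log\omega_v).$$

We have $E_Pz_uz_w=R_{uw}+O(\eta)$, and $|R_{uw}|\le\eta$ for distinct parents of a node in $D'$. Hence $m_v=t_v+O(n^2\eta)$, and the first sum is $O(L^3\eta)$.

To bound the second sum we distribute it over edges. Let

$$\psi(t)=\frac{-\log t}{1-t}=\sum_{i\ge0}\frac{(1-t)^i}{i+1}.$$

On $[\lambda/2,1]$ both $\psi$ and $|\psi'|$ are at most $2/\lambda$. For an edge $e$, let $\omega_e$ be the noise variance at its head in $D$, and $t_e$ the value $t_v$ at its head in $D'$. By (2) and the definition of $t_v$,

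$$-\sum_v\log\omega_v=\sum_{e\in H}\Sigma_e^2\,\psi(\omega_e),\qquad-\sum_v\log t_v=\sum_{e\in\hat H}R_e^2\,\psi(t_e).$$

For $e\in\hat H$, condition (5) gives $|\Sigma_e+t_eK_e|\le20L\eta$. Since $K_e=-\Sigma_e/\omega_e$, it follows that $|\Sigma_e|\,|\omega_e-t_e|\le20L\eta$, whether or not the two dags direct $e$ alike. So the two terms of $e$ differ by $O(L\eta/\lambda)$. An omitted edge contributes $O(\eta/\lambda)$.

The second sum is therefore $O(n^2L\eta/\lambda)=O(L^3\eta)$. For $c_0$ small enough, $\mathrm{KL}(P\|Q)\le\varepsilon$. □

**Proof of Theorem 12:** We use such a learner to solve the problem of Theorem 2. Let $G$ have $n$ nodes, with $n$ large, and adjacency matrix $W$. Put $\rho=n^{-C}$ for a large constant $C$, and $\varepsilon=\rho^2/100$. Run the learner on samples from $P_0=\mathcal N(0,\mathbf I+\rho W)$, generated to the polynomially many bits that it reads. Accept if it returns, within its time bound, a simple dag whose skeleton contains $G$. This takes polynomial time, and acceptance exhibits a simple orientation of $G$.

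Suppose $G$ has a simple orientation. Let $P$ be the network on it with unit variances and all coefficients $\rho$. Its noise variances are at least $1/2$. For any simple network with unit variances and coefficients at most $2\rho$ in absolute value, expanding the inverse of (1) gives

$$\|\Sigma-\mathbf I-B-B^\top\|=O(n^2\rho^2) \tag{6}$$

in operator norm. Hence $\mathrm{KL}(P\|P_0)=O(n^5\rho^4)$. The divergence between the two whole samples is $O(n^{k+5}\rho^{2c})$, which tends to zero when $C$ is large. By Pinsker's inequality, the learner run on $P_0$ returns with probability at least $1/2$ a simple $Q$ with $\mathrm{KL}(P\|Q)\le\varepsilon$.

Two centered jointly Gaussian variables with correlation $r$ have the same sign with probability $\frac12+\frac1\pi\arcsin r$. By Pinsker's inequality again, the correlations of $Q$ differ from those of $P$ by at most $\pi\sqrt{\varepsilon/2}<\rho/4$. They are therefore at most $2\rho$ in absolute value, and at least $3\rho/4$ on the edges of $G$.

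By (2), the bound (6) applies to $Q$ after scaling. Its non-adjacent pairs thus have correlation $O(n^2\rho^2)$, which is less than $\rho/2$. So its skeleton contains $G$ and we accept. This places an NP-hard problem in RP. □
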